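# A short proof of the f-divergence bounds for generative adversarial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasan and Sang bounded the total variation, Kullback–Leibler (KL), Hellinger and Pearson χ² divergences of the GAN estimator under a general measuring function, which their proof takes to be positive. The argument rests on an oracle inequality, VC dimension bounds for neural networks and Talagrand's inequality. We derive these bounds from one deterministic inequality whose proof takes a few lines. The result is stronger: it holds for every generator, for arbitrary function classes, and with both sampling error terms deleted. Two examples show that a sign condition is necessary and that a factor 2 in the printed theorem, absent from its proof, must be removed. A separate argument covers measuring functions that change sign.

**Keywords:** discriminator, f-divergence, GAN, generator, measuring function.

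## 1. Introduction

A generative adversarial network (GAN) [4] learns a distribution by training a generator against a class of discriminators. The training objective sees only what those discriminators can detect. It is therefore natural to ask what it implies about stronger measures of discrepancy, such as f-divergences.

Let $\mathcal F=\{f_w:w\in\mathcal W\}$ be the discriminator class and $\mathcal G=\{g_\theta:\theta\in\Theta\}$ the generator class. The target is $X\sim\nu$, the input is $Z\sim\mu$, and $g_\theta^\mu$ is the law of $g_\theta(Z)$. The measuring function $\phi$ is defined on an interval $I$ containing the values of every $f_w$ and $1-f_w$ at $X$ and at every $g_\theta(Z)$. All maps are measurable, and $\phi$ applied to any of these values is assumed integrable. Put

$$H(\theta,w)=\mathbb E\phi(f_w(X))+\mathbb E\phi(1-f_w(g_\theta(Z))).$$

Following Arora et al. [1], Hasan and Sang [6] use the objective function

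$$d_{\mathcal F,\phi}(g_\theta^\mu,\nu)=\sup_w|H(\theta,w)|-2\phi(1/2).$$

We abbreviate

$$V=\inf_\theta\sup_w|H(\theta,w)|=\inf_\theta d_{\mathcal F,\phi}(g_\theta^\mu,\nu)+2\phi(1/2).$$

Let $\hat H$ be the empirical version of $H$, formed from $n$ independent copies of $X$ and $m$ independent copies of $Z$. The GAN estimator $\theta_1$ is a measurable minimizer of $\sup_w|\hat H(\theta,w)|$.

Write $\rho_\nu$ and $\rho_\theta$ for the densities of $\nu$ and $g_\theta^\mu$. Statements involving $\rho_\theta$ refer to those $\theta$ for which it exists, and as in [6] these include $\theta_1$. The divergences of interest are

$$
\begin{aligned}
d_{TV}(\theta)&=\frac12\int|\rho_\nu-\rho_\theta|,\\
J(\theta)&=d_{KL}(\nu\|g_\theta^\mu)+d_{KL}(g_\theta^\mu\|\nu)=\int(\rho_\nu-\rho_\theta)\log\frac{\rho_\nu}{\rho_\theta},\\
d_H^2(\theta)&=\int(\sqrt{\rho_\nu}-\sqrt{\rho_\theta})^2,\qquad
d_{\chi^2}(\theta)=\int\frac{(\rho_\nu-\rho_\theta)^2}{\rho_\nu}.
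\end{aligned}
$$

Integrals and essential supremum norms are taken over $\{\rho_\nu+\rho_\theta>0\}$, and infinite values are allowed.

Set $r_n=(\log n/n)^{1/2}$. The main result of [6] is its Theorem 3.2. In the form established there, display (25), it reads

$$
4\mathbb E\,d_{TV}^2(\theta_1)\le \mathbb E J(\theta_1)\le 2\sup_\theta\Big\|\log\frac{\rho_\nu}{\rho_\theta}-\phi\circ f_w\Big\|_\infty+O_{a.s.}(r_m)+O_{a.s.}(r_n)+V. \tag{1}
$$

Here $w$ is arbitrary, the classes are neural networks with bounded weights and inputs, and $\phi$ is increasing and positive. The printed statement differs from (1) in two ways. It omits positivity, which is invoked inside the proof, and it has $2\mathbb EJ(\theta_1)$ in the middle. Remark 3.2 deals with both points. Theorems 3.4 and 3.5 of [6] are the Hellinger and Pearson analogues.

In earlier work on $\phi(x)=x$, Zhang et al. [11] and Liang [8] wrote a divergence as $\int s\,(\rho_\nu-\rho_\theta)$ and approximated $s$ by a discriminator. They then controlled the objective at the estimator by an oracle inequality and a uniform law of large numbers. The proof of (1) follows this plan. Its uniform law comes from [5], which uses the VC dimension bounds of [2], Talagrand's inequality and dyadic blocking. For Lipschitz $\phi$, the net argument of [1] can shorten that step, but the plan still needs both the oracle inequality and the uniform law.

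We keep the integral representation from these papers and dispense with both statistical steps. Our observation is that, for $\phi\ge0$, the generator's contribution can be discarded altogether. What remains is $\mathbb E\phi(f_w(X))$, which does not depend on $\theta$ and is at most $V$.

Section 2 proves this inequality. Sections 3.1 and 3.2 deduce the three theorems of [6]. Section 3.3, on which those proofs do not depend, treats measuring functions that change sign. Section 4 concludes.

## 2. Inequality for an arbitrary generator

**Lemma 2.1.** *Suppose that $\phi\ge0$ on $I$. For every $\theta$, every $w$ and every measurable function $s$ with $\varepsilon=\|s-\phi\circ f_w\|_\infty<\infty$,*

$$\int s\,(\rho_\nu-\rho_\theta)\le2\varepsilon+V.$$

**Proof.** Since $\phi\ge0$, we have $-\varepsilon\le s\le\phi\circ f_w+\varepsilon$. Integrate the upper bound against $\rho_\nu$ and the lower bound against $\rho_\theta$ to get

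$$\int s\,\rho_\nu-\int s\,\rho_\theta\le2\varepsilon+\mathbb E\phi(f_w(X)).$$

Again since $\phi\ge0$, every $\theta'\in\Theta$ satisfies

$$\mathbb E\phi(f_w(X))\le H(\theta',w)\le\sup_{w'}|H(\theta',w')|.$$

Take the infimum over $\theta'$. ∎

## 3. Bounds for various f-divergence metrics

### 3.1. Total variation and Kullback–Leibler divergence bounds

**Theorem 3.1.** *Suppose that $\phi\ge0$ on $I$. For every $\theta$,*

$$4d_{TV}^2(\theta)\le J(\theta)\le2\inf_w\Big\|\log\frac{\rho_\nu}{\rho_\theta}-\phi\circ f_w\Big\|_\infty+V. \tag{2}$$

*Consequently, for all $m$ and $n$,*

$$4\mathbb E\,d_{TV}^2(\theta_1)\le\mathbb EJ(\theta_1)\le2\sup_\theta\inf_w\Big\|\log\frac{\rho_\nu}{\rho_\theta}-\phi\circ f_w\Big\|_\infty+V. \tag{3}$$

*In particular, (1) holds with both $O_{a.s.}$ terms equal to zero.*

**Proof.** The second inequality in (2) is Lemma 2.1 with $s=\log(\rho_\nu/\rho_\theta)$. There is nothing to prove when the norm is infinite.

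The first is the symmetric form of Pinsker's inequality. We include its standard proof through the triangular discrimination (compare [10]). By convexity, the average of $1/t$ between $a$ and $b$ is at least $2/(a+b)$. Hence $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$. By the Cauchy–Schwarz inequality and $\int(\rho_\nu+\rho_\theta)=2$,

$$\Big(\int|\rho_\nu-\rho_\theta|\Big)^2\le2\int\frac{(\rho_\nu-\rho_\theta)^2}{\rho_\nu+\rho_\theta}\le J(\theta).$$

For (3), put $\theta=\theta_1$ in (2), bound the right side by its supremum over $\theta$, and take expectations. ∎

**Remark 3.1.** The proof of the main theorem is now complete. It used no network structure, no bound on weights or inputs, and no monotonicity of $\phi$. It includes $\phi(x)=x$ for discriminators with values in $[0,1]$, as in [1].

**Remark 3.2 (the printed statement).** Suppose that $\Theta$ is the full product of norm balls defined in [5] and that $Z$ is bounded. Shrinking the last layer of a generator confines $g_\theta^\mu$ to an arbitrarily small ball, outside which $\nu$ has positive mass. The supremum in (1) is then infinite, so the printed statement holds trivially for every $\phi$. The bound has content only for smaller parameter sets, and Theorem 3.1 allows all of them.

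For such sets, neither difference between the printed statement and (1) can stand. In both examples below, $\mathcal G$ consists of the identity map of $\mathbb R$. Thus $\theta_1$ is constant, and letting $m,n\to\infty$ removes the sampling terms.

*(i) The factor 2.* Let $Z$ be uniform on $[0,1]$, let $\phi(t)=e^t$, and let $\mathcal F$ be uniformly bounded on $[0,1]$. For $0<a<1/2$, put $M=\log((1-a)/a)$. Let $\rho_\nu=e^M$ on $[0,a]$ and $\rho_\nu=e^{-M}$ on $(a,1]$. Then $J=2(1-2a)M$, while the nonsampling terms on the right of (1) total $2M+O(1)$ as $a\to0$. So $J$ cannot be replaced by $2J$. The example also shows that the coefficient 2 in (2) is optimal.

*(ii) The sign condition.* Let $\phi=\log$ and let $\mathcal F$ consist of the identity. For $0<a<1/8$, let $\mu$ be the equal mixture of the uniform laws on $[a,2a]$ and $[1/4,1/2]$. Put $c=\mathbb EZ\ge3/16$ and $\rho_\nu(x)=x\rho_\theta(x)/c$. The norm in (1) equals $\log(1/c)\le\log(16/3)$. Moreover,

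$$|\mathbb E\log X|=\frac{\mathbb E[Z\log(1/Z)]}{c}\le\frac1{ec}<2,$$

so $V\le2+\log2$. However,

$$J=\mathbb E\log X-\mathbb E\log Z\ge-2+\tfrac12\log\tfrac1{2a}\longrightarrow\infty\qquad(a\to0).$$

Hence monotonicity of $\phi$ alone does not imply (1).

### 3.2. Hellinger and Pearson χ² divergence bounds

**Theorem 3.2.** *Suppose that $\phi\ge0$ on $I$. For every $\theta$,*

$$
\begin{aligned}
d_H^2(\theta)&\le2\inf_w\Big\|\frac{\sqrt{\rho_\nu}-\sqrt{\rho_\theta}}{\sqrt{\rho_\nu}+\sqrt{\rho_\theta}}-\phi\circ f_w\Big\|_\infty+V,\\
d_{\chi^2}(\theta)&\le2\inf_w\Big\|1-\frac{\rho_\theta}{\rho_\nu}-\phi\circ f_w\Big\|_\infty+V.
\end{aligned}
$$

**Proof.** Each of $D=J,\ d_H^2,\ d_{\chi^2}$ has the form $D(\theta)=\int s_\theta\,(\rho_\nu-\rho_\theta)$, where respectively

$$s_\theta=\log\frac{\rho_\nu}{\rho_\theta},\qquad s_\theta=\frac{\sqrt{\rho_\nu}-\sqrt{\rho_\theta}}{\sqrt{\rho_\nu}+\sqrt{\rho_\theta}},\qquad s_\theta=1-\frac{\rho_\theta}{\rho_\nu}. \tag{4}$$

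Apply Lemma 2.1 to the last two. ∎

Taking $\theta=\theta_1$ and expectations as in (3) gives Theorems 3.4 and 3.5 of [6], again without sampling terms.

### 3.3. Measuring functions that change sign

The corollaries of [6] take $\phi(x)=x$ with discriminators of either sign, so positivity is unavailable. To cover them we do use the minimizing property of $\theta_1$.

In this subsection, $\mathcal F$ and $\mathcal G$ are feedforward networks of fixed architecture with bounded Borel parameter sets. The variables $X$ and $Z$ are bounded, $I$ is compact, and one of the following holds:

- **(a)** the activations are piecewise linear with finitely many pieces, and $\phi$ is monotone;
- **(b)** the activations and $\phi$ are Lipschitz.

Case (a) is the setting of the proofs in [5]. We complete the probability space so that the suprema below are measurable.

We use two classical inequalities for the empirical measure $P_n$ of $n$ independent draws from $P$.

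- *Hoeffding's inequality* [7]. If $h$ takes values in an interval of length $B$, then $\Pr(|P_nh-Ph|>t)\le2e^{-2nt^2/B^2}$.
- *The Vapnik–Chervonenkis inequality* [3, Theorem 12.5]. If a class $\mathcal A$ of sets cuts at most $S(n)$ subsets from any $n$ points, then $\Pr(\sup_{A\in\mathcal A}|P_nA-PA|>t)\le8S(n)e^{-nt^2/32}$. For intersections of $k$ open or closed half-spaces of $\mathbb R^q$, one may take $S(n)=(n+1)^{k(q+1)}$ [3, Chapter 13].

**Lemma 3.1.** *The quantity $\Delta=\sup_{\theta,w}|\hat H(\theta,w)-H(\theta,w)|$ is $O(r_m)+O(r_n)$, both almost surely and in expectation.*

**Proof.** By the triangle inequality, it suffices to treat each sample separately. So consider

$$\Delta_n=\sup_u|(P_n-P)(\phi\circ N_u)|,$$

where $N_u$ is either $f_w$ or $1-f_w\circ g_\theta$. Let $B=\max_I\phi-\min_I\phi$, which we may assume positive. We claim that, for some constant $C$,

$$\Pr(\Delta_n>t+C/n)\le Cn^Ce^{-nt^2/C}\qquad(t>0). \tag{5}$$

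In case (a) we use the familiar decomposition into linear regions (see [9]). For each hidden unit, partition the line into finitely many intervals on which its activation is affine. Let $Q$ be the number of ways to prescribe one interval for the argument of each unit. Fix $u$. By induction over the layers, the inputs obeying a given prescription form an intersection of at most two half-spaces per unit, and $N_u$ is affine there.

Since $\phi$ is monotone, $\{t\in I:\phi(t)>\tau\}$ is an interval. Thus $\{\phi\circ N_u>\tau\}$ is a disjoint union of at most $Q$ members of the class $\mathcal A$ of intersections of $k$ half-spaces, where $k$ is twice the number of units plus two. Integrating over $\tau\in[\min\phi,\max\phi]$ gives

$$\Delta_n\le BQ\sup_{A\in\mathcal A}|P_nA-PA|.$$

The Vapnik–Chervonenkis inequality yields (5).

In case (b) we use the net argument of [1]. The map $u\mapsto\phi(N_u(y))$ is built from finitely many Lipschitz maps and matrix products with bounded factors. It is therefore Lipschitz, uniformly over the bounded inputs $y$. The parameter set has a $1/n$-net of size polynomial in $n$. Hoeffding's inequality and a union bound over this net yield (5).

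Finally, take $t=\sqrt{C(C+2)}\,r_n$, so that the right side of (5) is $Cn^{-2}$. The Borel–Cantelli lemma gives the almost sure bound, and $\Delta_n\le B$ gives the bound in expectation. ∎

**Theorem 3.3.** *Under the assumptions of this subsection, suppose that $\phi(t)+\phi(1-t)\ge\kappa$ whenever $t,1-t\in I$. Then each pair $(D,s_\theta)$ in (4) satisfies*

$$D(\theta_1)\le2\inf_w\|s_{\theta_1}-\phi\circ f_w\|_\infty+V-\kappa+2\Delta.$$

*In particular, (1) and its Hellinger and Pearson analogues hold whenever $\kappa\ge0$.*

**Proof.** Fix $\theta$ and $w$ with $\varepsilon=\|s_\theta-\phi\circ f_w\|_\infty<\infty$. Then

$$D(\theta)\le2\varepsilon+\mathbb E\phi(f_w(X))-\mathbb E\phi(f_w(g_\theta(Z)))\le2\varepsilon+H(\theta,w)-\kappa.$$

At $\theta=\theta_1$, the usual comparison for an empirical minimizer gives

$$H(\theta_1,w)\le\inf_\theta\sup_{w'}|\hat H(\theta,w')|+\Delta\le V+2\Delta.$$

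This proves the inequality. The last assertion follows from Lemma 3.1 and the first inequality in (2), which does not involve $\phi$. ∎

**Corollary 3.1.** *In the setting of Theorem 3.3, let $\phi(x)=x$ and suppose that each $s_\theta$ equals some $f_w$. Then, almost surely and in expectation,*

$$D(\theta_1)\le\inf_\theta\sup_w|\mathbb Ef_w(X)-\mathbb Ef_w(g_\theta(Z))|+O(r_m)+O(r_n).$$

**Proof.** Take $\kappa=1$ and use $|H(\theta,w)|\le1+|\mathbb Ef_w(X)-\mathbb Ef_w(g_\theta(Z))|$. ∎

This recovers Corollaries 3.2–3.4 of [6], with the normalization of (1) and the signs in (4).

## 4. Conclusion

For a nonnegative measuring function, the divergence bounds of [6] follow from the pointwise estimate $-\varepsilon\le s\le\phi\circ f_w+\varepsilon$ and the inequality $\mathbb E\phi(f_w(X))\le V$. They need no empirical process theory. Since they hold for every generator, they also do not measure the effect of training. Training enters in Theorem 3.3, which allows $\phi$ to change sign and replaces $V$ by $V-\kappa$ at the cost of the sampling terms. We have not addressed whether the rates in that theorem are optimal.
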